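# Sharp Limits of Multi-Class Classification from Fewer Unlabeled Datasets than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-class classifier can be trained from $m$ unlabeled datasets with known class priors. Existing consistency guarantees require a prior matrix of full column rank, and hence $m\ge k$. In this paper, we determine what can be learned from far fewer sets. We assume balanced test classes, unlimited data, a distribution fixed before the priors are drawn, and $\log k\ll m\le k^{o(1)}$. For the random prior matrices used by Wei et al. (2024), we prove that the minimax excess risk is $(1+o(1))\log k/m$. The Bayes classifier itself can be recovered when the margin exceeds $\kappa\log k/m$, where $\kappa\approx0.4656$ is explicit, and this threshold is sharp. Designing the priors in advance more than halves the minimax excess risk, but gains at most a factor of $16$ asymptotically. Finally, with random priors the objective of Wei et al. can have global minimizers with excess risk of order $m^{-1/2}$. One linear correction restores the order $\log k/m$, up to estimation error.

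## 1 Introduction

Weakly supervised learning replaces expensive labels with cheaper information. In *multi-class classification from multiple unlabeled datasets* (MCMU), this information is the class-prior vector of each of $m$ unlabeled sets. Tang et al. (2022) derived an unbiased risk estimator for MCMU. Wei et al. (2024) proposed a classifier-consistent method (CCM) and a risk-consistent method (RCM), which have a large empirical advantage when the prior matrix is random.

Both studies assume that the prior matrix has full column rank. This is demanding when there are many classes, since it requires at least one data source per class. Wei et al. cite the ability to learn from very few sets as an advantage of MCMU, but their theory does not cover $m<k$. In this paper, we ask how far the number of sets can be reduced.

Fewer than $k$ sets do not identify the class posterior. A classifier, however, only has to name one nearly most likely label. We show that the price of the missing sets is governed by
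$$\lambda=\frac{\log k}{m},$$
where logarithms are natural. Our results assume balanced test classes and a distribution fixed before the priors are drawn. The first three contributions below concern unlimited data and computation, with $\log k\ll m\le k^{o(1)}$.

- For the random priors of Wei et al., the minimax excess risk is $(1+o(1))\lambda$.
- For these priors, the worst-case probability of predicting the Bayes label jumps from $o(1)$ to $1-o(1)$ as the margin crosses $\kappa\lambda$, where $\kappa\approx0.4656$.
- For the best nonadaptive design of the priors, the leading constant of the excess risk lies between $1/16$ and $\kappa$.
- With random priors and $k/m$ large, CCM can have excess risk of order $m^{-1/2}$ at a global minimizer. For even $m\le2k$, a debiased version has excess risk $O(\lambda)$ plus an estimation term that involves no condition number.

Table 1: Worst-case excess risk with unlimited data. The last three rows assume $\log k\ll m\le k^{o(1)}$ and omit $o(\lambda)$ terms.

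| Study | Class priors | Upper bound | Lower bound |
|---|---|---|---|
| Tang et al. (2022); Wei et al. (2024) | Full rank, $m\ge k$ | $0$ | – |
| Count-Min, with buckets read as sets | Designed | $e\lambda$ | – |
| This paper | Random | $\lambda$ | $\lambda$ |
| This paper | Designed | $\kappa\lambda$ | $\lambda/16$ |

## 2 Related Studies and Problem Setting

This section reviews the closest results and then fixes our notation.

### 2.1 Classification from Compressed Labels

Convex surrogates calibrated for the zero-one loss need $k-1$ dimensions (Ramaswamy & Agarwal, 2016). About $\log_2k$ dimensions suffice when one class has posterior above $1/2$ (see Nueve et al., 2024). Hsu et al. (2009) compress labels by compressed sensing, and Medini et al. (2019) use the Count-Min sketch of Cormode & Muthukrishnan (2005). The order $\lambda$ is therefore known to be achievable with hashed classes. We are not aware of an earlier exact constant or matching lower bound for classification.

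### 2.2 Sparse Recovery

Do Ba et al. (2010) and Jowhari et al. (2011) prove lower bounds, up to constants, for sparse approximation and for listing all large coordinates. We borrow their idea of a signal with geometrically decreasing scales. Their tasks demand more than finding one nearly largest coordinate. Li et al. (2013) obtain explicit constants for stable random matrices under an $\ell_\alpha$ constraint with $\alpha\le1/2$. If one matrix must work for all vectors, estimating every coordinate within $\varepsilon$ times the $\ell_1$ norm needs $\Omega(\min\{k,\varepsilon^{-2}\})$ rows (see Nelson et al., 2012).

The closest exact thresholds concern Gaussian matrices and prescribed signal profiles. They include all-or-nothing sparse regression (Reeves et al., 2019) and superposition codes (Joseph & Barron, 2014). We use a conditional second-moment argument, as in the former, and the sectioned signals and exponential profile of the latter. In our problem the profile is unknown and chosen adversarially from the simplex, and the matrix is not Gaussian.

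### 2.3 Classification from Few Unlabeled Datasets

Let $p_1,\dots,p_k$ be the class-conditional densities. The test classes are balanced, so the test marginal is $p=\frac1k\sum_jp_j$. Let $\eta(x)$ be the test posterior, with sorted entries $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$. For a row-stochastic prior matrix $\theta\in[0,1]^{m\times k}$, set $i$ has density
$$\bar p_i(x)=\sum_j\theta_{ij}p_j(x)=k\,p(x)\,(\theta\eta(x))_i .$$
The *regret* of label $j$ at $\eta$ is $\eta_{(1)}-\eta_j$. The excess zero-one risk $\mathcal E(f)$ of a classifier is its mean regret under $p$. A distribution has *margin* $\gamma$ if $\eta_{(1)}-\eta_{(2)}\ge\gamma$ almost surely.

A *population learner* receives $\theta$, the densities $\bar p_i$, and $p$, which amounts to one extra unlabeled set. It therefore knows $\theta\eta(x)$. Lower bounds for such learners apply at every sample size.

The *random prior matrix* of Wei et al. is $\theta_{ij}=U_{ij}/\sum_lU_{il}$, with independent $U_{ij}$ uniform on $[0,1]$. We may assume that the learner knows $U$, since it can resample $U$ given $\theta$. We write $A_{ij}=\sqrt{12}(U_{ij}-\frac12)$ and denote the columns of $A$ by $a_j$. Knowing $\theta\eta$ is then equivalent to knowing $A\eta$. Define
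$$\mathcal E_{\rm rand}=\inf_{\text{learner}}\ \sup_{p_1,\dots,p_k}\mathbb E\,\mathcal E(\hat f).$$
Define $\mathcal E_{\rm opt}$ in the same way, with the infimum also ranging over the law of $\theta$. Our asymptotic regime is
$$k\to\infty,\qquad\lambda\to0,\qquad\log m=o(\log k).\tag{1}$$

## 3 The Limits of Learning from Few Sets

Labels that cannot be located act as noise for the others. We thus need to know how much noise a posterior of total mass one can create while keeping its labels hidden. For $T\ge0$, let
$$\rho_T=\sqrt{\frac{1-e^{-2T}}{2T}}\quad(\rho_0=1),\qquad w_T(t)=\begin{cases}\rho_T,&t<T,\\e^{-t},&t\ge T.\end{cases}$$
The profile $w_T$ is nonincreasing and has integral $M_T=T\rho_T+e^{-T}$. It satisfies
$$\int_t^\infty w_T^2=\max\{\tfrac12-\rho_T^2t,\ \tfrac12e^{-2t}\}.\tag{2}$$
Define
$$\kappa=\max_{T\ge0}\frac{1-\rho_T}{M_T}.$$
Numerically, $\kappa\approx0.4656$, attained near $T=2.84$. The following lemma shows that these profiles are extremal.

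**Lemma 3.1.** *Let $\xi:(0,\infty)\to[0,\alpha]$ be nonincreasing with $\int\xi\le1$. Suppose that $q\ge0$, $\varepsilon>0$, and $\int_t^\infty\xi^2\ge\frac12q^2e^{-2t}-\varepsilon^2$ for all $t\ge0$. Then $q\le\min\{1,\alpha+\kappa\}+4\varepsilon$.*

Appendix A gives the proof. In our application, $\xi$ describes the labels left over by a penalized fit, and $q\lambda$ is the posterior probability above which a label can be detected.

### 3.1 Random Class Priors

**Theorem 3.2.** *Under (1), $\mathcal E_{\rm rand}=(1+o(1))\lambda$.*

**Theorem 3.3.** *Assume (1), use the random prior matrix, and fix $\delta\in(0,\kappa)$.*

1. *Some population learner disagrees with the Bayes classifier with probability $o(1)$, uniformly over distributions with margin $(\kappa+\delta)\lambda$.*
2. *Every population learner disagrees with it with probability $1-o(1)$ on some distribution with margin $(\kappa-\delta)\lambda$.*

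The probabilities are over the priors, the learner, and the test point. The proofs are in Appendices B and C. The optimal learner fits a sparse posterior by exhaustive search, shortlists labels using cross-fitted residuals, and ranks the shortlist on held-out sets.

### 3.2 Designed Class Priors

**Theorem 3.4.** *Under (1),*
$$(\tfrac1{16}-o(1))\lambda\le\mathcal E_{\rm opt}\le(\kappa+o(1))\lambda .$$
*Moreover, fix $\delta\in(0,\frac14)$. For every law of $\theta$ and every learner, some distribution with margin $(\frac14-\delta)\lambda$ forces disagreement with the Bayes classifier with probability at least $2\delta-o(1)$. Both lower bounds also hold for $\log k\ll m\le\sqrt k$.*

The proof is in Appendices B.3 and C.4. The gain over random priors comes from a small share of sets that contain only a random subset of the classes. These sets supply a good substitute label when the best label cannot be found.

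### 3.3 Debiasing the Classifier-Consistent Method

Take sets of equal size. CCM fits a softmax output $g(x)$ by predicting the index of the set containing $x$. Let $u_j(x)\propto g_j(x)/\sum_i\theta_{ij}$ be this output converted to a posterior for balanced classes. The CCM objective $R_{\rm ccm}$ is the cross entropy of the prediction proportional to $\theta u(x)$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 3.5.** *If $k\ge Cm$, there is a distribution for which the following holds with probability at least $1/2$ over the random prior matrix. Some global minimizer of $R_{\rm ccm}$ is a fixed point of population RCM with cross entropy, and its classifier $\arg\max_ju_j$ has excess risk at least $1/(80\sqrt m)$.*

We remove this defect by a correction in the spirit of the debiased Lasso (Zhang & Zhang, 2014).

**Algorithm 1** Debiased CCM

1. Split the $m=2h$ sets into two groups of $h$ sets, with matrices $A_1,A_2$.
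2. Train CCM separately on each group, obtaining $u^1(x)$ and $u^2(x)$.
3. Predict the largest entry of $\hat\eta=u^1+h^{-1}A_2^\top A_2(u^2-u^1)$.

**Theorem 3.6.** *Use the random prior matrix with $k\ge2$ and even $m\le2k$. Let $D_b$ be the excess of $R_{\rm ccm}$ in run $b$ over its infimum among all measurable predictors. For every distribution and sample size, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C\big(\lambda+\mathbb E\sqrt{D_1}+\mathbb E\sqrt{D_2}\big).$$

Both proofs are in Appendix D.

**Comparison with the original guarantee.** When the model contains a global minimizer, $D_b$ is the quantity controlled by Wei et al. (2024, Theorem 3.5). Our Theorem 3.5 shows that controlling it does not give the original predictor the optimal order. After debiasing, it does. Algorithm 1 does not need the test marginal, and Theorem 3.6 also covers the experimental choices $m=k$ and $m=2k$.

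## 4 Conclusion

We studied MCMU with far fewer sets than classes. For random priors in regime (1), we determined the population minimax excess risk and the margin threshold, including their leading constants. We also bounded the benefit of designed priors and gave an order-optimal correction of CCM. The exact constant for designed priors remains open, as does attaining the sharp constants in polynomial time.

## A Proof of Lemma 3.1

Take $T=0$ or, when $q>\alpha+\varepsilon$, the value of $T$ with $q\rho_T=\alpha+\varepsilon$. The hypothesis at $t=0$ gives $\int_t^\infty\xi^2\ge q^2/2-\varepsilon^2-\alpha^2t$. By (2), both choices therefore satisfy
$$\int_t^\infty\xi^2\ge\int_t^\infty(qw_T)^2-\varepsilon^2\qquad(t\ge0).$$
Obtain $w$ from $qw_T$ by deleting a final segment on which its square integrates to $\varepsilon^2$, or everything if less is available. The deletion reduces $\int qw_T$ by at most $\varepsilon^2/(\alpha+\varepsilon)\le\varepsilon$ on the flat part and $\sqrt2\varepsilon$ on the exponential part.

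Every tail integral of $w^2$ is at most that of $\xi^2$. In particular, $w$ vanishes almost everywhere outside the interval $\{\xi>0\}$. On that interval, $1/\xi$ is nondecreasing and hence a positive mixture of indicators of half-lines. Thus $\int w^2/\xi\le\int\xi^2/\xi\le1$. Cauchy–Schwarz gives $\int w\le1$, so $qM_T\le1+3\varepsilon$.

The first choice of $T$ gives $q\le1+3\varepsilon$. The second gives $q-\alpha-\varepsilon=q(1-\rho_T)\le\kappa(1+3\varepsilon)$. ∎

## B Proofs of the Upper Bounds

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_0$ for the support size, and $\varphi_P$ for the $N(0,P)$ density. An entry $V$ of $A$ is uniform on $[-\sqrt3,\sqrt3]$ and satisfies $\mathbb Ee^{tV}\le e^{t^2/2}$.

It suffices to decode one fixed $\eta$ from $A\eta$, with bounds uniform in $\eta$. We fix a small $\varepsilon>0$ while taking the limit (1), and let $\varepsilon\to0$ at the end.

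### B.1 A Two-Step Estimator

**Lemma B.1.** *Let $A$ have $h$ rows.*

*(a) With probability at least $1-2e^{-ch}$, every $v$ satisfies*
$$\|v\|\le2\|Av\|/\sqrt h+C\sqrt{\log k/h}\,\|v\|_1.$$

*(b) For fixed $v$ and nonempty $L\subseteq[k]$,*
$$\mathbb E\max_{j\in L}|(A^\top Av/h-v)_j|^2\le C\|v\|^2\log(2|L|)/h.$$

*Proof.* (a) Let $s=\min\{k,\lfloor ch/\log k\rfloor\}$. The case $s=0$ is trivial. By Foucart & Rauhut (2013, Theorem 9.2), with the stated probability every $s$-sparse $v$ satisfies $\frac12\|v\|^2\le\|Av\|^2/h\le\frac32\|v\|^2$. Split a general $v$ into blocks $v^0,v^1,\dots$ of $s$ entries in decreasing magnitude. Then $\sum_{i\ge1}\|v^i\|\le\|v\|_1/\sqrt s$, and
$$\|v^0\|\le\sqrt{2/h}\,\|Av\|+\sqrt3\sum_{i\ge1}\|v^i\|.$$

(b) Entry $j$ averages $h$ independent centered variables $A_{ij}(Av)_i-v_j$. Their sub-Gaussian norms are $O(\|v\|)$ because $A_{ij}$ is bounded. Apply the sub-Gaussian maximal inequality. ∎

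Given independent $h$-row blocks $A',A''$, choose a probability vector $u$ with $A'u=A'\eta$. The *two-step estimator* is $\tilde\eta=u+A''^\top(A''\eta-A''u)/h$. Part (a) gives $\mathbb E\|u-\eta\|^2\le C\log k/h$. For fixed $L$, part (b) then gives
$$\mathbb E\max_{j\in L}|\tilde\eta_j-\eta_j|^2\le C\log k\cdot\log(2|L|)/h^2.\tag{3}$$

### B.2 A Penalized Fit

Put
$$K=\varepsilon^{-3},\qquad s_0=\lceil\lambda^{-2/3}\rceil,\qquad\alpha=\eta_{(s_0)}/\lambda,\qquad q_*=\min\{1,\alpha+\kappa\}.$$

**Lemma B.2.** *From $h\in[(1-6\varepsilon)m,m]$ rows, one can compute $\hat v\in[0,K\lambda]^k$ with $O_\varepsilon(1/\lambda)$ nonzero entries such that, if $\eta_{(1)}\le K\lambda$, then with probability $1-o(1)$,*
$$\|\eta-\hat v\|\le(q_*+C\varepsilon)\sqrt{\lambda/2}.$$

*Proof.* Let $\mu=(1+\varepsilon)\log k/h$ and $\tau=\varepsilon^2\mu$. Define
$$\Psi(v)=\log(\|A(\eta-v)\|^2/h+\tau)+2\mu\|v\|_0,$$
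$$\Phi(v)=\log(\|\eta-v\|^2+\tau)+2\mu\|v\|_0.$$
A *grid vector* has entries in $\lambda^2\mathbb Z\cap[0,K\lambda]$. Let $\mathcal V$ consist of the grid vectors with $\|v\|_0\le K_1/\lambda$, where $K_1=\log(1+K/\varepsilon^2)$. Since $\|\eta\|^2\le K\lambda$, every other grid vector has $\Phi(v)\ge\Phi(0)$. Let $\hat v$ minimize $\Psi$ over $\mathcal V$. For the analysis, set $H=\{j:\eta_j\ge\lambda^2\}$.

*Step 1: vectors supported on $H$.* As $|H|\le\lambda^{-2}$, there are $\exp(O_\varepsilon(\lambda^{-1}\log\lambda^{-1}))=e^{o(m)}$ such vectors in $\mathcal V$. By Bernstein's inequality, with probability $1-o(1)$ they all satisfy $\|A(\eta-v)\|^2/h=(1+o(1))\|\eta-v\|^2$. Hence $\Psi=\Phi+o(1)$ on them.

*Step 2: labels outside $H$.* Write $v\in\mathcal V$ as $v_H+v_F$, where $F$ is its support outside $H$, and let $d=|F|$. Put
$$y=A(\eta-\eta_F-v_H),\qquad Y=Av_F,\qquad Q=\|y\|^2/h.$$
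Then $y$ and $Y$ are independent. Also $\|A\eta_F\|/\sqrt h\le\sqrt3K_1\lambda=o(\sqrt\tau)$, so omitting $A\eta_F$ changes the logarithms in $\Psi(v)$ and $\Psi(v_H)$ by $o(1)$. On the event of Step 1, $Q\le K_2\lambda$ for a constant $K_2$ depending on $\varepsilon$.

Fix $\beta_0>0$ and let $\beta=\beta_0+2d\log k/h$. We claim that, for every $y$ with $Q\le K_2\lambda$,
$$\Pr\big[\|y-Y\|^2/h+\tau\le e^{-\beta}(Q+\tau)\mid y\big]\le e^{-\beta h/2+o(h)}.\tag{4}$$
The event implies $\|y-Y\|^2\le hP$, where $P=e^{-\beta}Q$. It is empty unless $P\ge\tau(1-e^{-\beta_0})$, so we may assume $P\asymp\lambda$.

Let $\sigma^2=\|v_F\|^2=O_\varepsilon(\lambda)$ and $\psi(t)=\mathbb E\varphi_P(t-Y_1)$. Apply $-x^2/(2P)\le-bx+b^2P/2$ with $x=t-Y_1$ and $b=t/(P+\sigma^2)$. This gives
$$\psi(t)\le\sqrt{1+\sigma^2/P}\ \varphi_{P+\sigma^2}(t).$$
Replacing the summands of $Y_1$ by Gaussians one at a time, with a third-order Taylor bound, also gives
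$$|\psi(t)-\varphi_{P+\sigma^2}(t)|\le CP^{-2}\sum_{j\in F}v_j^3=O(1).$$
Thus $\psi/\varphi_{P+\sigma^2}$ is bounded everywhere and tends to one uniformly on $|t|\le M\sqrt\lambda$, for each fixed $M$. At most $K_2h/M^2$ coordinates of $y$ lie outside that interval. Since $M$ is arbitrary,
$$\prod_i\psi(y_i)\le e^{o(h)}\prod_i\varphi_{P+\sigma^2}(y_i)\le e^{o(h)}(2\pi eQ)^{-h/2}.$$
On the event in (4), $\prod_i\varphi_P(y_i-Y_i)\ge(2\pi eP)^{-h/2}$. Markov's inequality proves (4).

The bound in (4) is $k^{-d}e^{-\beta_0h/2+o(h)}$, and at most $k^de^{o(m)}$ vectors have a given $d$. Take a union bound and let $\beta_0$ decrease to zero slowly. With probability $1-o(1)$,
$$\Psi(v)\ge\Phi(v_H)+2\varepsilon\lambda d-o(1)\qquad\text{for all }v\in\mathcal V.$$
Consequently, $\hat v_H$ minimizes $\Phi$ within $o(1)$ among all grid vectors supported on $H$, and $\hat v$ has $o(1/\lambda)$ nonzero entries outside $H$. In particular,
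$$D:=\|\eta-\hat v\|^2=\|\eta-\hat v_H\|^2+o(\lambda).$$

*Step 3: the remaining profile.* Let $S$ consist of the support of $\hat v_H$ and the $s_0$ most likely labels. Sort the entries of $\eta$ outside $S$ as $z_1\ge z_2\ge\cdots$, padded with zeros.

Round $\eta$ down to the grid on $S$ and on the first $n$ of these entries, and put zero elsewhere. This vector is supported on $H$. Its squared rounding errors sum to at most $\sum_j\lambda^2\eta_j=\lambda^2$. Comparing it with $\hat v_H$ and using $\mu s_0\to0$ gives, uniformly in $n\ge0$,
$$\sum_{i>n}z_i^2+\lambda^2+\tau\ge(1-o(1))(D+\tau)e^{-2\mu n}.$$
The function $\xi(t)=z_{\lceil t/\mu\rceil}/\mu$ therefore satisfies $\xi\le\alpha$, $\int\xi\le1$, and
$$\int_t^\infty\xi^2\ge(1-o(1))(D/\mu)e^{-2t}-2\varepsilon^2.$$
Lemma 3.1 and $\mu=(1+O(\varepsilon))\lambda$ finish the proof. ∎

### B.3 Upper Bounds in Theorems 3.2–3.4

Reserve four blocks of $\lfloor\varepsilon m\rfloor$ rows for two independent two-step estimators. From the other rows, form $B=\lceil1/\varepsilon\rceil$ folds $A^1,\dots,A^B$ of $n_0=\lfloor(1-4\varepsilon)m/B\rfloor$ rows each.

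We use cross-fitting (Chernozhukov et al., 2018). Compute $\hat v^b$ by Lemma B.2 from all folds except $b$, and stack the residuals $A^b(\eta-\hat v^b)$ into one vector $z$. In this subsection, $a_j$ is restricted to the rows of the folds. Form a list $L$ containing:

- the $\lceil1/\lambda\rceil$ labels with the largest values of the first two-step estimator;
- the supports of all $\hat v^b$;
- the $m$ labels with the largest $\langle a_j,z\rangle$.

Output the label in $L$ with the largest value of the second two-step estimator. Since $\log|L|=o(\log k)$, (3) shows that this loses $o(\lambda)$ in expectation against the best label in $L$.

We show that, for a sufficiently large absolute constant $C'$,
$$\eta_{(1)}\ge(q_*+C'\varepsilon)\lambda\quad\Longrightarrow\quad\text{expected regret}\le(C\varepsilon+o(1))\lambda.\tag{5}$$
Let $J$ be a most likely label.

*Case 1: $\eta_J>K\lambda$.* Let $\Delta$ be the maximum error of the first two-step estimator. Some label in the first part of $L$ has posterior at most $\lambda$. Hence $J\notin L$ implies $\eta_J\le\lambda+2\Delta$. By (3),
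$$\eta_J\Pr[J\notin L]\le\frac{\mathbb E(\lambda+2\Delta)^2}{K\lambda}\le C\varepsilon\lambda.$$

*Case 2: $\eta_J\le K\lambda$.* It suffices to prove $\Pr[J\notin L]=o(1)$. Apply Chebyshev's inequality in each fold, conditionally on the other folds. With probability $1-o(1)$,
$$\langle a_J,z\rangle=n_0\sum_b(\eta_J-\hat v^b_J)+o(m\lambda),\qquad\|z\|^2\le(1+o(1))n_0\sum_b\|\eta-\hat v^b\|^2.$$
For the first statement, each fold contributes variance $O_\varepsilon(m\lambda)$, and $m\lambda=\log k\to\infty$. If $J$ is in none of the supports, Lemma B.2 and the choice of $C'$ give
$$\langle a_J,z\rangle/\|z\|\ge\sqrt{(2+\varepsilon)\log k}.$$

If also $J\notin L$, then a set $S$ of $m$ columns satisfies this inequality. Hence $X_S=m^{-1/2}\sum_{j\in S}a_j$ has $\|X_S\|^2\ge(2+\varepsilon)m\log k$. For fixed $S$ and $0<b<1/2$, sub-Gaussianity gives $\mathbb Ee^{b\|X_S\|^2}\le(1-2b)^{-m/2}$. Choose $b$ with $b(2+\varepsilon)>1$. A union bound over at most $k^m$ sets shows that such an $S$ exists with probability $o(1)$. This proves (5).

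Every $\eta$ not covered by (5) has regret at most $\eta_{(1)}\le(1+C'\varepsilon)\lambda$. This proves the upper bound in Theorem 3.2.

With margin $(\kappa+\delta)\lambda$, we have $\eta_{(1)}\ge(\alpha+\kappa+\delta)\lambda$, so (5) applies for small $\varepsilon$. Letting $\varepsilon\to0$ slowly gives regret $o(\lambda)$. Markov's inequality proves Theorem 3.3(1).

For Theorem 3.4, put each label in a set $\Sigma$ independently with probability $\sqrt\lambda$. Add one unlabeled set that is uniform on $\Sigma$, and $2\lfloor\varepsilon m\rfloor$ sets with priors proportional to $U_{ij}\mathbf 1\{j\in\Sigma\}$, using fresh rows of $U$. Apply the two-step estimator to $\eta_\Sigma/\|\eta_\Sigma\|_1$ and add its best label to $L$. Skip this step if $\eta_\Sigma=0$.

Since $\mathbb E\|\eta_\Sigma\|_1=\sqrt\lambda$, (3) shows that this label loses $o(\lambda)$ in expectation against the best label in $\Sigma$. Since $s_0\sqrt\lambda\to\infty$, the set $\Sigma$ contains one of the $s_0$ most likely labels with probability $1-o(1)$. If (5) does not apply, the expected regret is therefore at most
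$$\eta_{(1)}-\alpha\lambda+o(\lambda)\le(\kappa+C'\varepsilon+o(1))\lambda.$$
Rescaling $m$ by $1-O(\varepsilon)$ pays for the added sets. ∎

## C Proofs of the Lower Bounds

### C.1 Reduction to One Posterior

**Lemma C.1.** *Let $\eta$ be a random probability vector with uniform mean, independent of $\theta$. Suppose every randomized rule based on $(\theta,\theta\eta)$ has expected loss at least $\ell$, where the loss is regret or disagreement with the Bayes label. Then every population learner has worst-case expected loss at least $\ell$. If $\eta$ has margin $\gamma<1$ almost surely, distributions with margin $\gamma$ suffice.*

*Proof.* Draw independent copies $\eta(1),\dots,\eta(N)$ and put
$$b=(N/k+N^{2/3})\mathbf 1-\sum_x\eta(x).$$
As $N\to\infty$, we have $b\ge0$ with probability tending to one. Give point $x\le N$ the class weights $\eta(x)$. For $j\in[k]$, give point $N+j$ the weights $b/k+N^{3/4}e_j$.

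Every class has the same deterministic total weight, so normalization gives a balanced distribution. The last $k$ points have vanishing total mass and margins tending to one. The marginal is deterministic, and all set densities are functions of $\theta$ and $(\theta\eta(x))_{x\le N}$.

Extend the learner arbitrarily to invalid inputs. Its prediction at $x\le N$ is then a randomized rule based on $(\theta,\theta\eta(x))$. Average over $x$ and let $N\to\infty$. ∎

### C.2 A Gaussian Approximation

The next lemma is a weighted analogue, for uniform variables, of the $\chi^2$ central limit theorem of Bobkov et al. (2019).

**Lemma C.2.** *Let $W=b_0G+\sum_{i\ge1}b_iV_i$ be a finite sum of independent variables, where $G\sim N(0,1)$, each $V_i$ is distributed as $V$, and $\sum_{i\ge0}b_i^2=1$. Its density $\psi$ satisfies $\int\psi^2/\varphi_1\le C_1$ for an absolute constant $C_1$. If $b_i^2\le M\lambda$ for all $i\ge1$, and at least $1/\lambda$ of these have $b_i^2\ge\lambda/M$, then $\int\psi^2/\varphi_1=1+O_M(\lambda^2)$.*

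*Proof.* Write $\zeta=s+\mathrm it$. Plancherel's identity in $t$, followed by integration in $s$, gives
$$\int\frac{F^2}{\varphi_1}=\frac1\pi\iint\Big|\int e^{\zeta x}F(x)\,dx\Big|^2e^{-2s^2}\,ds\,dt\tag{6}$$
for $F=\psi$ and $F=\psi-\varphi_1$.

We have $\mathbb Ee^{\zeta V}=\sinh(\sqrt3\zeta)/(\sqrt3\zeta)$. The function $|\mathbb Ee^{\zeta V}|^2e^{-3s^2/2}$ is less than one for $\zeta\ne0$. It equals $1-s^2/2-t^2+O(|\zeta|^4)$ near zero and is $O(|\zeta|^{-2})$ at infinity. It is therefore at most $(1+c|\zeta|^2)^{-1}$, and the same bound holds for $G$. Hence
$$|\mathbb Ee^{\zeta W}|^2e^{-2s^2}\le e^{-s^2/2}\prod_{i\ge0}(1+cb_i^2|\zeta|^2)^{-1}\le\frac{e^{-s^2/2}}{1+ct^2}.\tag{7}$$
This proves the first claim.

For the second, use (6) with $F=\psi-\varphi_1$. On $|\zeta|^2\le c_0/(M\lambda)$, with $c_0$ small,
$$|\log\mathbb Ee^{\zeta W}-\zeta^2/2|\le CM\lambda|\zeta|^4\le|\zeta|^2/4.$$
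The integrand there is at most $CM^2\lambda^2|\zeta|^8e^{-|\zeta|^2/2}$. Outside this disk, (7) bounds it by $2(1+c\lambda|\zeta|^2/M)^{-1/\lambda}+2e^{-|\zeta|^2}$, whose integral is $e^{-\Omega_M(1/\lambda)}$. ∎

### C.3 Lower Bounds in Theorems 3.2 and 3.3

**Construction.** Fix $T\ge0$ and a small $\varepsilon>0$. Put $r=(1-\varepsilon)\lambda$, $q=(1-\varepsilon)/M_T$, and $n=\lceil2\log k/r\rceil=O(m)$. Define weights $v_0\ge v_1\ge\dots\ge v_n>0$ and a noise level by
$$v_0^2=\frac{rq^2}2(e^{2r}-1),\qquad v_i^2=rq^2\int_{r(i-1)}^{ri}w_T^2,\qquad\sigma^2=rq^2\int_{rn}^\infty w_T^2.$$
For large $k$, we have $\sum_iv_i\le1-\varepsilon/2$ and $\sigma\le k^{-2}$. Also $v_0\ge rq$ and $v_1\le rq\rho_T$.

For $S\subseteq\{0,\dots,n\}$, write $P_S=\sigma^2+\sum_{i\notin S}v_i^2$. Let $P=P_\emptyset=rq^2e^{2r}/2$. Removing the largest weights first and using (2) shows that
$$P_S\ge Pe^{-2r|S|}.\tag{8}$$

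Choose $n+1$ disjoint blocks of $k'=\lfloor k/(n+1)\rfloor=k^{1-o(1)}$ labels uniformly at random, and reveal them. Choose a *planted* label $J_i$ uniformly from block $i$. With $\Pi=I-\mathbf 1\mathbf 1^\top/k$ and $G\sim N(0,\Pi)$, set
$$\eta=\sum_iv_ie_{J_i}+\frac{1-\sum_iv_i}k\mathbf 1+\sigma G.$$
Condition on $\sigma\|G\|_\infty\le\varepsilon/(4k)$. Then $\eta$ is a probability vector with uniform mean. This event has probability $1-o(1)$, so we may ignore the conditioning when bounding probabilities.

Since $\mathbb E\|A\Pi A^\top/k-I\|_F^2=O(m^2/k)$, we have $A\Pi A^\top\succeq I$ with probability $1-o(1)$. On this event, $A\eta$ can be simulated from $A$ and
$$z=\sum_iv_ia_{J_i}+\sigma G',\qquad G'\sim N(0,I_m).$$
We prove that no rule based on $(A,z)$ finds *any* planted label, except with probability $o(1)$.

**A typical event.** Let $z^S=z-\sum_{i\in S}v_ia_{J_i}$. Its coordinates are independent with a common density $\psi_S$ of variance $P_S$. Put $Q(z)=\prod_l\varphi_P(z_l)$ and $\delta_0=\varepsilon/4$. We claim that, with probability $1-o(1)$,
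$$\prod_l\psi_S(z^S_l)\le k^{(1-2\delta_0)|S|}Q(z)\qquad\text{for all }S\ne\emptyset.\tag{9}$$
For $|S|=s$, the logarithm of $\prod_l\psi_S(z_l^S)/Q(z)$ equals
$$\frac m2\log\frac P{P_S}+\frac12\sum_l\Big(\frac{z_l^2}P-\frac{(z_l^S)^2}{P_S}\Big)+\sum_l\log\frac{\psi_S(z^S_l)}{\varphi_{P_S}(z^S_l)}.$$
By (8), the first term is at most $(1-4\delta_0)s\log k$.

Each summand in the second term is centered and factors as
$$\Big(\frac{z_l}{\sqrt P}-\frac{z_l^S}{\sqrt{P_S}}\Big)\Big(\frac{z_l}{\sqrt P}+\frac{z_l^S}{\sqrt{P_S}}\Big).$$
These are sub-Gaussian linear forms, with variances at most $2-2\sqrt{P_S/P}\le2\min\{1,s\lambda\}$ and $4$. Their product has subexponential norm $O(\sqrt{\min\{1,s\lambda\}})$. By Bernstein's inequality, the second term exceeds $\delta_0s\log k$ with probability at most $2k^{-c\delta_0^2s}$.

The exponential of the third term has mean $(\int\psi_S^2/\varphi_{P_S})^m$. Let $M_0=2\log C_1/\delta_0$.

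- If $s>M_0/\lambda$, Lemma C.2 bounds this mean by $C_1^m\le k^{\delta_0s/2}$.
- Otherwise, $P_S\asymp\lambda$, every weight is $O(\lambda)$, and at least $1/\lambda$ weights outside $S$ are $\Omega(\lambda)$. The second part of Lemma C.2 bounds the mean by $e^{O(m\lambda^2)}=k^{o(1)}\le k^{\delta_0s/2}$.

Thus the third term exceeds $\delta_0s\log k$ with probability at most $k^{-\delta_0s/2}$. There are at most $(n+1)^s$ sets of size $s$, and $n=k^{o(1)}$. A union bound proves (9).

**No planted label is found.** Let $p_A$ be the density of $z$ given $A$. Since $Q$ is a density,
$$\Pr[p_A(z)<k^{-\delta_0}Q(z)]\le k^{-\delta_0}.$$
Draw $J'$ from the posterior of $J=(J_i)$ given $(A,z)$, conditionally independently of $J$. Given $(A,z,J)$, the probability that $J'$ agrees with $J$ exactly on $S$ is $N_S/p_A(z)$, where
$$N_S=(k')^{-(n+1)}\sum_{j:\,\{i:j_i=J_i\}=S}\ \prod_l\varphi_{\sigma^2}\Big(z_l-\sum_iv_iA_{lj_i}\Big).$$
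Condition on $J$, the planted columns, and $G'$. These determine whether (9) holds. In each term of $N_S$, the columns $a_{j_i}$ with $i\notin S$ are distinct and unplanted. The conditional mean of $N_S$ is therefore at most $(k')^{-|S|}\prod_l\psi_S(z_l^S)$. It follows that
$$\Pr[J,J'\text{ share a label}]\le o(1)+k^{\delta_0}\sum_{s\ge1}\Big(\frac{(n+1)k^{1-2\delta_0}}{k'}\Big)^s=o(1).$$
If a label is planted with posterior probability $\pi$, then $J$ and $J'$ share it with probability $\pi^2$. By Cauchy–Schwarz, every rule finds a planted label with probability $o(1)$.

Unplanted labels have $\eta_j\le2/k=o(\lambda)$. For $T=0$, the expected regret is thus at least $((1-\varepsilon)^2-o(1))\lambda$. For the maximizing $T$, the margin is at least
$$rq(1-\rho_T)-o(\lambda)=((1-\varepsilon)^2\kappa-o(1))\lambda,$$
and the Bayes label $J_0$ is missed with probability $1-o(1)$. Lemma C.1 completes both proofs. ∎

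### C.4 Lower Bounds in Theorem 3.4

The following inequality is implicit in the projection-entropy formula of Feng & Hu (2009). We include a direct proof.

**Lemma C.3.** *Let $Y_0,Y_1,\dots$ be i.i.d. with finitely many values in $\mathbb R^m$, and let $Z=\sum_tb^tY_t$ with $0<b<1$. Then $I(Y_0;Z)\le m\log(1/b)$.*

*Proof.* Let $G$ be an independent standard Gaussian vector, and write $\mathsf h$ for differential entropy. Put $H(\sigma)=\mathsf h(Z+\sigma G)-\mathsf h(\sigma G)$. If $\|Z\|\le M$, then $0\le H(\sigma)\le\frac m2\log(1+M^2/\sigma^2)$.

We have $Z=Y_0+bZ'$, where $Z'$ is a copy of $Z$ independent of $Y_0$. Hence
$$I(Y_0;Z+\sigma G)=H(\sigma)-H(\sigma/b).$$
The left side is nonincreasing in $\sigma$. Summing over the scales $b\sigma,\dots,b^n\sigma$ gives $nI(Y_0;Z+\sigma G)\le H(b^n\sigma)$. Divide by $n$ and let $n\to\infty$. Then let $\sigma\to0$, using lower semicontinuity of mutual information. ∎

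A single geometric posterior has many nearly best labels. To create a gap, we average two such posteriors that share only their top label. Fix $c_*\in(0,\frac12)$, put $\beta=c_*\lambda$, and let
$$\eta=\frac{\eta^1+\eta^2}2,\qquad\eta^b=\beta e_J+\sum_{t\ge1}\beta(1-\beta)^te_{J_t^b},$$
where $J$ and all $J_t^b$ are independent uniform labels.

Fix $\theta$. The two copies are independent given $J$, so Lemma C.3 yields
$$I(J;\theta\eta)\le I(J;\theta\eta^1)+I(J;\theta\eta^2)\le2m\log\frac1{1-\beta}=(2c_*+o(1))\log k.$$
By Fano's inequality, every rule misses $J$ with probability at least $1-2c_*-o(1)$.

Apart from $\beta e_J$, the vector $\eta$ consists of independently placed masses $\omega_s\le\beta/2$. Let $X$ be the sum of $\omega_s\omega_t$ over ordered pairs of distinct masses placed at the same label. Then $\mathbb EX\le1/k$. The total $B_j$ of these masses at label $j$ satisfies $B_j(B_j-\beta/2)\le X$, so $B_j\le\beta/2+\sqrt X$.

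Since $k^{-1/2}=o(\lambda)$, label $J$ is the Bayes label with margin $(c_*/2-o(1))\lambda$, with probability $1-o(1)$. Condition on this permutation-invariant event and apply Lemma C.1. The choice $c_*=1/4$ gives excess risk at least $(1/16-o(1))\lambda$. The choice $c_*=1/2-\delta$ gives the margin statement. ∎

## D Proofs for the Classifier-Consistent Method

### D.1 Proof of Theorem 3.5

The vectors $b_j=(1,a_j)\in\mathbb R^{m+1}$ satisfy $\mathbb E\langle y,b_j\rangle^2=1$ and $\mathbb E\langle y,b_j\rangle^4\le3$ for unit $y$. Hölder's inequality gives $\mathbb E|\langle y,b_j\rangle|\ge1/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|y\|=1}\Big|\frac1{k-1}\sum_{j\ge2}|\langle y,b_j\rangle|-\mathbb E|\langle y,b_2\rangle|\Big|\le4\sqrt{\frac{m+1}{k-1}}.$$
For $k\ge Cm$, with probability at least $1/2$, we thus have $\sum_{j\ge2}|\langle y,b_j\rangle|\ge k/4$ for every unit $y$. Equivalently, $\{\sum_{j\ge2}t_jb_j:|t_j|\le1\}$ contains the ball of radius $k/4$. As $\|b_1\|\le2\sqrt m$, there is a vector $v$ with
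$$v_1=1,\qquad|v_j|\le8\sqrt m/k\quad(j\ge2),\qquad\mathbf 1^\top v=0,\qquad\theta v=0.$$

Let $x$ be uniform on $[k]$, and let $\eta(x)=(1-\epsilon)\mathbf 1/k+\epsilon e_x$ with $\epsilon=1/(40\sqrt m)$. Then $u(x)=\eta(x)+2\epsilon v$ is a positive probability vector whose largest entry is the first. Its classifier has excess risk $\epsilon(1-1/k)$.

Since $\theta u=\theta\eta$, the corresponding output $g$ predicts the distribution of the set index exactly, and so minimizes $R_{\rm ccm}$. The RCM weights are the model's label probabilities given $x$ and the set index. Averaging them over this correctly modeled index returns $g(x)$. Hence $g$ is a fixed point of RCM. ∎

### D.2 Proof of Theorem 3.6

Put $\omega=\sqrt{\log k/h}$. We may assume $\omega\le1/4$. By Hoeffding's inequality and $h\le k$, the following hold except with probability $O(1/h)$:

- all row sums of $U$ lie in $[k/4,k]$;
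- in each group, all column means of $U$ are within $\omega$ of $1/2$;
- Lemma B.1(a) holds for $A_1$.

Work on this event and fix $x$. For group $b$ and any probability vector $w$, the sum $s_b(w)=\mathbf 1^\top\theta_bw$ lies in $[h/(4k),3h/k]$. The true and fitted distributions of the set index are $q=\theta_b\eta/s_b(\eta)$ and $\hat q=\theta_bu^b/s_b(u^b)$. Their entries are at most $16/h$, so
$$d_b^2:=\mathrm{KL}(q\|\hat q)\ge\sum_i(\sqrt{q_i}-\sqrt{\hat q_i})^2\ge\frac h{64}\|q-\hat q\|^2.$$
With $c_b=s_b(u^b)/s_b(\eta)\ge1/12$, it follows that
$$\|U_b(u^b-c_b\eta)\|/\sqrt h\le24d_b,\qquad|c_b-1|\le96d_b+8\omega.\tag{10}$$
The second inequality follows from the first by averaging the coordinates.

Since $u^1-\eta$ sums to zero, $A_1(u^1-\eta)=\sqrt{12}\,U_1(u^1-\eta)$. Lemma B.1(a) and (10) give $\|u^1-\eta\|\le C(d_1+\omega)$.

Let $\Gamma=\sqrt{12}A_2^\top U_2/h$, which agrees with $A_2^\top A_2/h$ on vectors summing to zero. Then
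$$\hat\eta-c_2\eta=(I-\Gamma)(u^1-\eta)+\Gamma(u^2-c_2\eta)+(c_2-1)(\Gamma\eta-\eta).$$
We bound the expected maximum norm of each term on the good event.

- Since $u^1$ is independent of $A_2$, Lemma B.1(b) bounds the first by $C\omega(\mathbb Ed_1+\omega)$.
- By (10) and $|A_{ij}|\le\sqrt3$, the second is at most $C\,\mathbb Ed_2$.
- Each entry of $\Gamma\eta-\eta$ averages $h$ independent bounded centered variables. Its maximum norm is therefore bounded and has mean $O(\omega)$. By (10), the third term is at most $C(\mathbb Ed_2+\omega^2)$.

The regret is at most $2\|\hat\eta-c_2\eta\|_\infty/c_2$. Finally, every pooled class prior is at least $1/(4k)$, so $p$ is at most four times the pooled density of either group. As $D_b$ is the pooled mean of $d_b^2$, we have $\int d_b\,p\le2\sqrt{D_b}$. Integrating over $x$ and using $\omega^2=2\lambda$ proves the theorem. ∎
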